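# Limits of inference on a linear personalized minimum clinically important difference under a shift model

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum clinically important difference (MCID) is the cutoff on a diagnostic measure that best separates patients who report an improvement from those who do not. Wu and Martin (2022) justify a generalized posterior for a linear personalized MCID by assuming that, in each outcome group, the measure is linear in the covariates up to an error with a common symmetric, unimodal density. We determine how accurate any method can be in this shift model, with and without the symmetry. We assume bounded covariates, errors with finite variance and known Hölder smoothness $s\ge2$, and a well-separated MCID that lies between the two groups' modes, where both densities have nonzero slope. Under these conditions we find the optimal rate at every distribution and patient profile, and construct intervals that attain it. Uniformly valid root-$n$ inference is possible exactly when an explicit signed measure has a square-integrable density. Without symmetry, a packing formula gives the rate for the hardest profile, and every exponent from $s/(2s+1)$ to $1/2$ occurs. With symmetry, root-$n$ inference can still be impossible. In a Gaussian example with one binary covariate, it is lost once the association between covariate and outcome exceeds order $n^{-3/(4s+2)}$.

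## 1 Introduction

A change in a clinical measurement matters most when the patient can notice it. The *minimum clinically important difference* (MCID) of Jaeschke et al. (1989) makes this precise by relating the measurement to the patient's own report. Hedayat et al. (2015) expressed the MCID as the minimizer of a misclassification risk and allowed it to depend on covariates. Zhou et al. (2020) studied a version in which the two outcome groups receive equal total weight.

Without structural assumptions, this is a non-regular problem. It is closely related to maximum score estimation, where empirical risk minimization has a cube-root rate (Kim and Pollard 1990). Under smoothness of order $s$, the minimax rate in fixed dimension is $n^{-s/(2s+1)}$ (Horowitz 1993; Feng et al. 2022). Faster rates require more structure. For example, Liu et al. (2026) obtain root-$n$ estimators from convex surrogate losses under a single-index model with a linearity condition on the regressors.

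Wu and Martin (2022) use a different structure. Their Assumption S says that the diagnostic measure follows a linear regression in each outcome group, with a common symmetric, unimodal error density. They show that a binary quantile regression loss is then Fisher consistent, at every scale if the outcomes are balanced and in the small-scale limit otherwise. They tune the resulting generalized posterior following Syring and Martin (2019), report good coverage in simulations, and leave its asymptotics open. Their argument uses the shift structure, the symmetry, Zhou et al.'s weights and, implicitly, a covariate distribution that is the same in both groups. So, *if only the shift structure is certain, or only the shift structure and the symmetry, how short can a valid interval for the MCID be?* The lower bounds above do not answer this, because they concern much larger models.

We answer it up to constant factors, under the boundedness, smoothness and non-degeneracy conditions in Section 2. Section 3 attaches a signed measure to each distribution and patient profile, and shows that this measure determines the optimal rate. The lower bound applies to every generalized posterior, whatever its loss, prior or tuning rule. The matching procedure needs no knowledge of the covariate distribution or the regression coefficients. Section 4 draws two consequences. First, covariates can make the problem easier: one independent covariate with a square-integrable density and different slopes in the two groups makes symmetry unnecessary. Second, symmetry alone does not suffice. The rate can fall to $n^{-s/(2s+1)}$ if Hedayat et al.'s weights are used or if a covariate is associated with the outcome. Section 5 lists some open questions, and the Appendix contains the proofs of the general results.

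Several of the ideas have earlier sources. The modulus of continuity and its duality with linear estimators come from Donoho and Liu (1991) and Donoho (1994). Benchmarking at each individual distribution follows Cai and Low (2015), and square-integrability is the classical criterion for regularity (van der Vaart 1991). That convolution with a continuous variable can make a density root-$n$ estimable is known from Frees (1994) and, in regression, Müller (2012). The closest work on intermediate rates that we know is Chen and Gao (2025), who obtain $n^{-s/(2s+d-m)}$ for integrals over $m$-dimensional submanifolds of $\mathbb R^d$. The measure in our problem need not have a dimension, can cancel against its own reflection, and depends on the MCID being estimated.

## 2 Background

### 2.1 Problem formulation

We observe $n$ independent copies of $(X,Y,Z)\sim P$. Here $X$ is the diagnostic measure, $Y\in\{-1,+1\}$ is the reported outcome, and $Z\in\mathbb R^q$ is a covariate vector with $Z_1=1$. The linear personalized MCID is determined by the minimizer $\beta^\star$ of
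$$R(\beta)=E\big[w(Y)\,1\{Y(X-\beta^\top Z)<0\}\big].$$
We allow either Hedayat et al.'s weights, $w\equiv1$, or Zhou et al.'s, $w(y)=1/P(Y=y)$. The target is $\theta(P)=\beta^{\star\top}\tilde z$ for a given patient profile $\tilde z$.

The *shift model* is
$$X=a_Y^\top Z+\varepsilon,\qquad \varepsilon\text{ independent of }(Y,Z),$$
where $\varepsilon$ has a density $\psi$ that is strictly increasing on $(-\infty,0)$ and strictly decreasing on $(0,\infty)$. The *symmetric model* also requires $\psi$ to be even. This is Assumption S, apart from a componentwise inequality $a_+>a_-$. Our results hold with or without that inequality.

Put $W=Yw(Y)$ and $U_\beta=(\beta-a_Y)^\top Z$, and let $\Psi$ be the distribution function of $\varepsilon$. Up to an additive constant, $R(\beta)=E\{W\Psi(U_\beta)\}$. Under the conditions below,
$$\nabla R(\beta)=E\{WZ\,\psi(U_\beta)\},\qquad \nabla^2R(\beta)=E\{WZZ^\top\psi'(U_\beta)\}.\tag{1}$$
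Write $U=U_{\beta^\star}$ and $H=\nabla^2R(\beta^\star)$. Thus $U$ is the position of a patient's cutoff relative to the conditional mode of $X$.

### 2.2 Regularity conditions

Fix $s\ge2$, let $k$ be the largest integer strictly below $s$, and set
$$\|g\|_{C^s}=\sum_{j=0}^k\|g^{(j)}\|_\infty+\sup_{u\ne v}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^{s-k}}.$$

**Assumption R.** For a constant $K\ge1$:

1. $|Z|\le K$ almost surely, $|a_\pm|\le K$, and $E[ZZ^\top1\{Y=y\}]\succeq K^{-1}I$ for $y=\pm1$;
2. $\|\psi\|_{C^s}\le K$ and $E\varepsilon^2\le K$;
3. $|\beta^\star|\le K$ and $R(\beta)-R(\beta^\star)\ge K^{-1}\min(|\beta-\beta^\star|^2,1)$ for all $\beta$;
4. $Y\psi'(U)\ge K^{-1}$ almost surely.

Condition R3 says that the minimizer is well separated, and it implies $H\succeq2K^{-1}I$. Condition R4 places the cutoff on the rising side of the responders' density and the falling side of the non-responders' density.

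Let $\mathcal P(K)$ and $\mathcal P^S(K)$ be the distributions satisfying Assumption R in the shift and symmetric models, respectively. A *profile* is a vector $\tilde z$ with $\tilde z_1=1$ and $|\tilde z|\le K$. Unless stated otherwise, the constants $c,C$, those implicit in $\asymp$, and the meaning of "large $n$" depend only on $(K,q,s)$.

## 3 Optimal rates for the MCID

### 3.1 The sensitivity measure

Equation (1) suggests that adding a small function $g$ to $\psi$ moves the MCID by about $-\int g\,d\sigma_P$, where
$$\sigma_P(A)=E\big[W\,\tilde z^\top H^{-1}Z\;1\{U\in A\}\big].$$
In the symmetric model only even $g$ are allowed, so the relevant measure is the even part,
$$\sigma_P^S(A)=\tfrac12\{\sigma_P(A)+\sigma_P(-A)\}.$$
For a finite signed measure $\sigma$, define
$$\omega_n(\sigma)=\sup_{g\in\mathcal G_n}\Big|\int g\,d\sigma\Big|,\qquad \mathcal G_n=\{g:\|g\|_{C^s}\le1,\ \|g\|_2\le n^{-1/2}\},$$
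where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. The rates for the two models are
$$r_n(P)=n^{-1/2}+\omega_n(\sigma_P),\qquad r_n^S(P)=n^{-1/2}+\omega_n(\sigma_P^S).$$
Their dependence on $\tilde z$ is left implicit.

### 3.2 Matching lower and upper bounds

**Theorem 1.** *For each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $(\alpha,K,q,s)$, such that the following holds for large $n$. For every $P\in\mathcal P(K)$ and every profile, there is a finite set $\mathcal N\subset\mathcal P(2K)$ containing $P$ such that every data-dependent interval $\Gamma$ satisfies*
$$\min_{Q\in\mathcal N}Q^n\{\theta(Q)\in\Gamma\}\le\alpha+P^n\{|\Gamma|\ge c_\alpha r_n(P)\}.\tag{2}$$
*Each $Q\in\mathcal N$ has the same law of $(Y,Z)$ and the same $a_+-a_-$ as $P$, and $\frac12\le r_n(Q)/r_n(P)\le2$. The same statement holds with $(\mathcal P^S,r_n^S)$ in place of $(\mathcal P,r_n)$.*

*Proof.* See Appendix A.2. ∎

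Centering $\Gamma$ at an estimator shows that, under some $Q\in\mathcal N$, the estimator errs by more than $c_\alpha r_n(P)/3$ with probability at least $1-\alpha$. The next result shows that this order is attained at every $P$ simultaneously.

**Theorem 2.** *There are statistics $\hat\theta$ and $\hat r$, computed from the data, $\tilde z$ and $(K,s)$, such that $\hat r/r_n(P)\to1$ in probability uniformly over $\mathcal P(K)$. Moreover, for each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $(\alpha,K,q,s)$, with*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(K)}P^n\{|\hat\theta-\theta(P)|\le C_\alpha\hat r\}\ge1-\alpha.$$
*The same statement holds with $(\mathcal P^S,r_n^S)$ in place of $(\mathcal P,r_n)$.*

*Proof.* See Appendix A.3. ∎

The estimator takes two Newton steps from an empirical risk minimizer. Each step estimates the gradient in (1) by averaging a function of the regression residuals, chosen to suit the observed covariates.

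### 3.3 When is root-$n$ inference possible?

Both rates lie between $n^{-1/2}$ and a constant times $n^{-s/(2s+1)}$. The two extremes have simple descriptions.

**Proposition 1.** *Let $\sigma$ be a fixed finite signed measure with compact support.*

(a) *If $\sigma$ has a square-integrable Lebesgue density, then $n^{1/2}\omega_n(\sigma)$ is bounded. Otherwise it tends to infinity.*

(b) *If $\sigma$ has an atom, then $n^{s/(2s+1)}\omega_n(\sigma)$ has a positive lower limit. Otherwise it tends to zero.*

*Proof.* See Appendix A.4. ∎

**Corollary 1.** *Fix $P\in\mathcal P(K)$, a profile, and $\alpha\in(0,1)$. If $\sigma_P$ has a square-integrable density, there are intervals with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P(2K)$ and length $O_p(n^{-1/2})$ under $P$. Otherwise, any intervals with length $O_p(n^{-1/2})$ under $P$ have worst-case coverage over $\mathcal P(2K)$ tending to zero. The same holds with $(\mathcal P^S,\sigma_P^S)$ in place of $(\mathcal P,\sigma_P)$.*

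*Proof.* For the first claim, apply Theorem 2 with $2K$ and use Proposition 1(a). For the second, Proposition 1(a) makes the last term in (2) tend to zero, and the $\alpha$ in (2) is arbitrary. ∎

The failure is one of uniform coverage. An interval may still cover well at $P$ itself.

### 3.4 An explicit formula without symmetry

Let $\nu_P$ be the law of $U$. For a probability measure $\nu$, define
$$\rho_n(\nu)=\sup\Big\{\sum_j|I_j|^s\,\nu(I_j):\ \sum_j|I_j|^{2s+1}\le\frac1n\Big\},\tag{3}$$
where the supremum is over finite families of disjoint intervals.

**Proposition 2.** *For $P\in\mathcal P(K)$ and large $n$, the supremum of $r_n(P)$ over all profiles is $\asymp\rho_n(\nu_P)$. Also, $\sigma_P$ has a square-integrable density for every profile if and only if $\nu_P$ does.*

*Proof.* See Appendix A.5. ∎

To interpret (3), note that a bump in $\psi$ of width $|I|$ can have height $|I|^s$. It adds about $|I|^{2s+1}$ to the squared Hellinger distance and moves the MCID by about $|I|^s\nu(I)$. The formula finds the best arrangement of such bumps.

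## 4 Examples

### 4.1 Without symmetry

With no covariates, $U$ takes two values, and Proposition 2 gives the rate $n^{-s/(2s+1)}$. Covariates can improve on this.

*Example 1 (a continuous covariate).* Fix any $P\in\mathcal P(K)$. Suppose that some $Z_j$ has a square-integrable density and is independent of $Y$ and the other covariates jointly, and that $a_{+,j}\ne a_{-,j}$. Then every profile has rate $n^{-1/2}$, with a constant depending on $P$.

To see this, put $b_y=\beta^\star_j-a_{y,j}$. By (1),
$$E\{W\psi(U)(Z_j-EZ_j)\}=0.$$
Given $Y=y$, condition R4 confines $U$ to the half-line on which $y\psi$ is strictly increasing. The contribution of group $y$ to this expectation therefore has the sign of $b_y$. Hence $b_+=0$ if and only if $b_-=0$. Since $b_+\ne b_-$, neither vanishes. So $\nu_P$ is a mixture of translates of the laws of $b_+Z_j$ and $b_-Z_j$, and it has a square-integrable density.

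The next two examples share a Gaussian design. Let $Y$ be a fair sign independent of $Z$, let $\psi$ be the standard normal density $\phi$, and let $a_\pm=\pm a$ with $D=a^\top Z\in[1,4]$. Given $Z$, the derivative of the risk at cutoff $t$ is proportional to
$$\phi(t-D)-\phi(t+D)=2\phi(D)e^{-t^2/2}\sinh(Dt).$$
Thus $\beta^\star=0$, $U=-YD$, and the excess risk is at least $cE\min\{(\beta^\top Z)^2,1\}$. Assumption R follows, with $K$ depending only on $s$ and the bounds in R1. Although $\phi$ is even, the rate $r_n$ applies when this is not known in advance.

*Example 2 (graded covariates).* Suppose $D$ takes $N$ values, separated by at least $c/N$, each with probability at most $C/N$. Then, uniformly in $N$,
$$\rho_n(\nu_P)\asymp\max\{(nN)^{-s/(2s+1)},\ n^{-1/2}\}.\tag{4}$$

For the upper bound, discard intervals of zero mass, so that the rest have bounded total length. Those with $|I|\ge1/N$ have mass at most $C|I|$, and contribute at most $Cn^{-1/2}$ by Cauchy–Schwarz. At most $2N$ shorter intervals remain, each of mass at most $C/N$. They contribute at most $C(nN)^{-s/(2s+1)}$ by Hölder's inequality.

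For the lower bound when $N\le n^{1/(2s)}$, put an interval of length $c(nN)^{-1/(2s+1)}$ around each atom. For larger $N$, use $\rho_n\ge cn^{-1/2}$, which follows from Proposition 2.

Now let $T_1,T_2$ be independent and uniform on $\{1/M,\dots,1\}$, with $M\ge2$. If $Z=(1,T_1)$ and $D=1+T_1$, then (4) gives the root-$n$ rate exactly when $M$ is at least of order $n^{1/(2s)}$. The threshold is the same for $Z=(1,T_1,T_2)$ and $D=1+T_1+T_2$. For $D=1+T_1+\sqrt2\,T_2$, it drops to $n^{1/(4s)}$. Indeed, $|i^2-2j^2|\ge1$ for integers $(i,j)\ne(0,0)$, so the $M^2$ values of $D$ are at least $1/(3M^2)$ apart. The rate can therefore depend on the arithmetic of the regression coefficients.

*Example 3 (all intermediate exponents).* Let $Z=(1,T)$ and $D=1+T$, where $T$ has the natural distribution on a self-similar Cantor set in $[0,1]$ of dimension $d\in(0,1)$. Constants may now depend on $d$. We have $\nu_P(I)\le C|I|^d$, and at most $C\ell^{-d}$ cells of a grid of mesh $\ell\le1$ meet the support.

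Take $\ell=n^{-1/(2s+1-d)}$. In (3), intervals shorter than $\ell$ contribute at most $\ell^s$. The others contribute at most
$$C\sum|I|^{s+d}\le C\ell^{d-s-1}/n=C\ell^s.$$
For small $c$, the grid cells of length $c\ell$ that meet the support are admissible in (3) and give the reverse bound. Hence
$$\rho_n(\nu_P)\asymp n^{-s/(2s+1-d)}.$$

### 4.2 With symmetry

Let $P\in\mathcal P^S(K)$, with $Z$ independent of $Y$ and with Zhou et al.'s weights. Then $\beta^\star=(a_++a_-)/2$ and $U=-Y(a_+-a_-)^\top Z/2$. The two groups contribute mirror images of opposite sign to $\sigma_P$, so $\sigma_P^S=0$ and $r_n^S(P)=n^{-1/2}$. This is the setting of Wu and Martin's consistency argument. The next two examples show how little it takes to lose the cancellation.

*Example 4 (Hedayat et al.'s MCID).* Take $w\equiv1$, $q=1$, $\psi=\phi$ and $a_\pm=\pm1$. Let $P(Y=1)=p=(1+e^{2\xi})^{-1}$, where $0\le\xi\le\frac12$. Then
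$$R'(\beta)=(1-p)\phi(\beta+1)\{e^{2(\beta-\xi)}-1\},$$
so $\beta^\star=\xi$ and Assumption R holds uniformly in $\xi$. We claim that, uniformly in $\xi$ for large $n$,
$$r_n^S(P)\asymp n^{-1/2}+\min\big\{\xi\,n^{-(s-1)/(2s+1)},\ n^{-s/(2s+1)}\big\}.\tag{5}$$

Put $h=n^{-1/(2s+1)}$. For even $g$,
$$H\int g\,d\sigma_P^S=p\,g(1-\xi)-(1-p)\,g(1+\xi).$$
By (7) in the Appendix, each $g\in\mathcal G_n$ has $\|g\|_\infty\le Ch^s$ and $\|g'\|_\infty\le Ch^{s-1}$. Together with $|1-2p|\le\xi$, this gives the upper bound.

For the lower bound, let $\kappa$ be smooth, odd, supported in $[-2,2]$ and nonnegative on $[0,2]$, with $\kappa(x)=x$ on $[-1,1]$. Set
$$g(u)=ch^s\kappa\{(|u|-u_0)/h\},\qquad u_0=1+\xi-\min(\xi,h).$$
This even function belongs to $\mathcal G_n$ for small $c$. It has $g(1-\xi)\le0$ and $g(1+\xi)=ch^{s-1}\min(\xi,h)$, which proves (5).

*Example 5 (a covariate associated with the outcome).* Let $Y$ be a fair sign, so that the two choices of weights define the same MCID. Take $\psi=\phi$, $a_\pm=\pm(1,1)$ and $Z=(1,T)$, with $T\in\{0,1\}$ and
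$$P(T=0\mid Y=1)=P(T=1\mid Y=-1)=(1+e^{2\xi})^{-1},\qquad 0\le\xi\le\tfrac12.$$
The risk separates over the two strata, whose optimal cutoffs are $\xi$ and $-\xi/2$. Assumption R again holds uniformly in $\xi$. The stratum $T=0$ is a copy of Example 4. For $\tilde z=(1,0)$, the sensitivity measure is therefore the same as there, and (5) holds.

In both examples, the rate is $n^{-1/2}$ exactly when $\xi=O(n^{-3/(4s+2)})$. It reaches $n^{-s/(2s+1)}$ once $\xi$ is of order $n^{-1/(2s+1)}$.

Example 5 has balanced outcomes and satisfies Assumption S as it is worded. For fixed $\xi>0$, however, $\beta^\star\ne(a_++a_-)/2$, so the implicit independence of $Y$ and $Z$ cannot simply be dropped from Wu and Martin's Proposition 1. By Corollary 1, no change of working model or calibration rule gives uniformly valid root-$n$ intervals there.

## 5 Conclusion

Under Assumption R, the difficulty of inference on the MCID in a shift model is determined by one signed measure. Root-$n$ inference is available when covariates spread this measure out, or when symmetry cancels its rough part. Wu and Martin's setting is one in which the cancellation is complete.

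Three questions remain. First, our intervals use conservative constants and require $(K,s)$. An exactly calibrated generalized posterior with comparable length would be more useful in practice.

Second, our target is the best linear cutoff. Knowing that the best unrestricted cutoff is exactly linear adds nothing in Examples 4 and 5, where the linear model is saturated, but it may improve the rates in other designs.

Finally, $q$ is fixed here. Example 2 suggests that additional discrete covariates can help more than they cost, and it would be interesting to know when this stops being true.

## A Appendix

### A.1 Preliminaries

Put $h=n^{-1/(2s+1)}$ and $B=3K^2$. Since $s\ge2$, we have $h^s\le n^{-2/5}$ and $h^{s-1}\le n^{-1/5}$, so $h^{2s-1}=o(n^{-1/2})$. Also $1\le w\le K$, the function $\psi'$ is $K$-Lipschitz, and $\nabla^2R$ is $C$-Lipschitz.

If $\|g\|_{C^s}\le1$ and $I$ is an interval with $|I|\le1$, then
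$$\sup_I\big(|g|+|I|\,|g'|\big)\le C\big(|I|^s+|I|^{-1/2}\|g\|_{L^2(I)}\big).\tag{6}$$
Indeed, the degree-$k$ Taylor polynomial at any point of $I$ differs from $g$ by at most $|I|^s$ on $I$. Rescaling $I$ to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $k$ gives (6). With $|I|=h$, we obtain
$$\|g\|_\infty\le Ch^s,\qquad\|g'\|_\infty\le Ch^{s-1}\qquad(g\in\mathcal G_n).\tag{7}$$

Define the vector measure $\mu_\beta(A)=E[WZ\,1\{U_\beta\in A\}]$. To treat both models at once in Appendices A.1–A.3, we let $\mu_\beta$ and $\sigma_P$ denote their even parts in the symmetric model, and let $r_n$ denote $r_n^S$. In either model,
$$\nabla R(\beta)=\int\psi\,d\mu_\beta,\qquad\sigma_P=\tilde z^\top H^{-1}\mu_{\beta^\star}.$$

Let $\|\mu\|_*$ be the supremum of $|\int g\,d\mu|$ over $C^1$ functions with $\|g\|_\infty+\|g'\|_\infty\le1$. Taking even parts does not increase this norm, and $\|\mu_\beta-\mu_{\beta'}\|_*\le C|\beta-\beta'|$. Since $\omega_n$ is a seminorm, (7) gives, for any matrix $M$ and vector measure $\mu$,
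$$|\omega_n(\tilde z^\top M\mu)-\omega_n(\sigma_P)|\le Ch^s\|M-H^{-1}\|+Ch^{s-1}\|M\|\,\|\mu-\mu_{\beta^\star}\|_*.\tag{8}$$

### A.2 Proof of Theorem 1

We construct a path $(P_t)_{0\le t\le1}$ in the model with constant $2K$, starting from $P_0=P$. It preserves $a_+-a_-$ and the law of $(Y,Z)$, and satisfies
$$|\theta(P_t)-\theta(P_{t'})|\ge c|t-t'|\,r_n(P),\qquad d_{\rm Hel}(P_t,P)\le Ctn^{-1/2},\qquad |r_n(P_t)-r_n(P)|\le Ch^{2s-1}.\tag{9}$$
Here $d_{\rm Hel}$ is the Hellinger distance.

First note that $0\le\psi(u+x)\le\psi(u)+x\psi'(u)+Kx^2/2$ for all $x$. Minimizing over $x$ gives
$$\psi'^2\le2K\psi.\tag{10}$$

*Case 1: $\omega_n(\sigma_P)\le n^{-1/2}$.* Add $tn^{-1/2}$ to both intercepts. This adds the same amount to $\theta$ and leaves $\sigma_P$ unchanged. By (10) and unimodality, the Fisher information for location satisfies
$$\int\frac{\psi'^2}{\psi}\le\sqrt{2K}\int\frac{|\psi'|}{\sqrt\psi}=4\sqrt{2K\psi(0)}\le C.$$
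This gives the Hellinger bound. Thus (9) holds, as does Assumption R with $2K$.

*Case 2: $\omega_n(\sigma_P)>n^{-1/2}$.* Choose $g\in\mathcal G_n$ with
$$\int g\,d\sigma_P\ge\omega_n(\sigma_P)/2\ge r_n(P)/4.$$
In the symmetric model take $g$ even. This is possible because $\mathcal G_n$ is closed under taking even parts.

Let $A$ be the support of $\nu_P$, together with its reflection in the symmetric model. Within distance $1/(2K^2)$ of $A$, condition R4 gives $|\psi'|\ge1/(2K)$, and then (10) gives $\psi\ge c$. Mollifying the indicator of a smaller neighborhood yields a function $\chi$ that is supported in this region, equals one on $A$, and has $\|\chi\|_{C^s}\le C$. It can be taken even in the symmetric model.

Put $f=c_0\chi g$, where the constant $c_0>0$ makes $\|f\|_{C^s}\le\frac12$. Let $P_t$ be $P$ with the error density replaced by
$$\psi_t=\frac{\psi+tf}{1+t\int f}.$$
By (7) and the bounded support of $\chi$,
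$$\|f\|_1+\|f\|_2\le Cn^{-1/2},\qquad\|f\|_\infty\le Ch^s,\qquad\|f'\|_\infty\le Ch^{s-1}.$$
For large $n$, therefore, $\psi_t$ is a positive density and $\psi_t'$ has the same sign as $\psi'$ everywhere. It is even in the symmetric model, and R1 and R2 hold with $2K$. Since $\psi\ge c$ on the support of $f$,
$$d_{\rm Hel}^2(P_t,P)\le\int\frac{(\psi_t-\psi)^2}{\psi}\le\frac{Ct^2}{n}.$$

Next we verify R3 and R4. Let $F(u)=\int_{-\infty}^uf$. Up to an additive constant, the risk under $P_t$ is $R_t/(1+t\int f)$, where
$$R_t(\beta)=R(\beta)+tE\{WF(U_\beta)\}.$$
Uniformly in $\beta$, the added term is $O(n^{-1/2})$, its gradient is $O(h^s)$, and its Hessian is $O(h^{s-1})$. Thus, for large $n$, $\nabla^2R_t\succeq\frac3{2K}I$ on a ball of fixed radius about $\beta^\star$. Outside that ball,
$$R_t(\beta)-R_t(\beta^\star)\ge\{1-o(1)\}K^{-1}\min(|\beta-\beta^\star|^2,1).$$
It follows that $R_t$ has a unique minimizer $\beta_t$, that $|\beta_t-\beta^\star|\le Ch^s$, and that R3 holds with $2K$. Condition R4 holds with $2K$ because $|\psi_t'(U_{\beta_t})-\psi'(U)|\le Ch^{s-1}$.

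Let $H_t=\nabla^2R_t(\beta_t)$, so that $H_t=H+O(h^{s-1})$. The implicit function theorem gives
$$\frac{d}{dt}\theta(P_t)=-\tilde z^\top H_t^{-1}\int f\,d\mu_{\beta_t}=-c_0\int g\,d\sigma_P+O(h^{2s-1}).$$
For large $n$ this is at most $-c_0r_n(P)/8$, which proves the first part of (9). The last part follows from (8) with $M=(1+t\int f)H_t^{-1}$ and $\mu=\mu_{\beta_t}$.

*Completing the proof.* By (9), the total variation distance between $P_t^n$ and $P^n$ is at most $C_1t$ for some constant $C_1\ge1$. Let $N=\lceil2/\alpha\rceil$, and let $\mathcal N$ consist of the $P_{t_i}$ with $t_i=i\alpha/(2C_1N)$, $0\le i<N$. Their MCIDs are at least $c_\alpha r_n(P)$ apart, for a suitable $c_\alpha$. A shorter interval contains at most one of them, so
$$\frac1N\sum_iP^n\{\theta(P_{t_i})\in\Gamma\}\le\frac\alpha2+P^n\{|\Gamma|\ge c_\alpha r_n(P)\}.$$
Replacing $P^n$ by $P_{t_i}^n$ in the $i$th summand changes it by at most $\alpha/2$. This proves (2). ∎

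### A.3 Proof of Theorem 2

All stochastic orders below are uniform over the model. Absorb $E\varepsilon$ into the intercepts, so that $E\varepsilon=0$ and $|a_\pm|\le2K$. In the symmetric model this changes nothing. In the shift model it translates $\sigma_P$, which leaves $\omega_n(\sigma_P)$ unchanged. Split the data into blocks $0,1,2$, each of size $m=\lfloor n/3\rfloor$.

*Step 1: pilot estimators.* From block 0, compute the groupwise least squares estimators $\hat a_\pm$, projected onto the ball of radius $2K$. Compute also the plug-in weights $\hat w$, capped at $K$. By R1, R2 and Chebyshev's inequality, their errors are $O_p(n^{-1/2})$.

Let $\hat R$ be the empirical risk on this block, with weights $\hat w$. Half-spaces form a VC class, so $\sup_\beta|\hat R-R|=O_p(n^{-1/2})$. Let $\hat\beta_0$ minimize $\hat R$ over a finite $n^{-1/2}$-net of the ball of radius $K$. By R3, $|\hat\beta_0-\beta^\star|=O_p(n^{-1/4})$.

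With $\delta=n^{-1/6}$ and coordinate vectors $e_i$, put
$$\hat H_{ij}=\delta^{-2}\{\hat R(\hat\beta_0+\delta e_i+\delta e_j)-\hat R(\hat\beta_0+\delta e_i)-\hat R(\hat\beta_0+\delta e_j)+\hat R(\hat\beta_0)\}.$$
Then $\hat H-H=O_p(n^{-1/2}\delta^{-2}+\delta+n^{-1/4})=O_p(n^{-1/6})$. Replace $\hat H$ by $I$ if it has an eigenvalue below $1/K$, an event whose probability tends to zero. Now $\|\hat H^{-1}\|\le K$ and $\hat H^{-1}-H^{-1}=O_p(n^{-1/6})$. Consequently, uniformly in $\beta$,
$$|\beta-\beta^\star-\hat H^{-1}\nabla R(\beta)|\le O_p(n^{-1/6})\,|\beta-\beta^\star|+C|\beta-\beta^\star|^2.\tag{11}$$

*Step 2: estimating an integral of $\psi$.* Let $\Omega=[-B-1,B+1]$, and let $\mathcal E$ be the space of functions with finite $C^s$ norm that vanish outside $\Omega$. For each finite signed measure $\sigma$ on $[-B,B]$, there is a polynomial $v$ with rational coefficients such that
$$\sup_{g\in\mathcal E,\ \|g\|_{C^s}\le1}\Big|\int g\,d\sigma-\int gv\Big|+n^{-1/2}\|v\|_{L^2(\Omega)}\le\omega_n(\sigma)+n^{-1/2}.\tag{12}$$

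To prove this, give $\mathcal E\times L^2(\Omega)$ the norm $\max(\|g\|_{C^s},n^{1/2}\|f\|_2)$. On the diagonal, the functional $(g,g)\mapsto\int g\,d\sigma$ has norm at most $\omega_n(\sigma)$. By the Hahn–Banach and Riesz theorems, it extends to $(g,f)\mapsto\Lambda g+\int fv$ with
$$\|\Lambda\|+n^{-1/2}\|v\|_{L^2(\Omega)}\le\omega_n(\sigma).$$
Here $\Lambda g=\int g\,d\sigma-\int gv$. The left side of (12) is continuous in $v\in L^2(\Omega)$, so a polynomial approximation satisfies (12). Let $v_\sigma$ be the first such polynomial in a fixed enumeration.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-B,B]$ and vanishes outside $\Omega$. For $j=1,2$, define
$$L_j(\sigma)=\frac1m\sum_{i\in\text{block }j}(\chi_0v_\sigma)(X_i-\hat a_{Y_i}^\top Z_i).$$
Suppose $\hat\sigma$ has total variation at most $C$ and depends only on earlier blocks and on the pairs $(Y_i,Z_i)$ in block $j$. Given those variables, the residuals in block $j$ are independent with densities $\psi(\cdot-d_i)$, where $\max_i|d_i|=O_p(n^{-1/2})$. The average $\bar\psi$ of these densities satisfies
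$$\|\chi_0\bar\psi\|_{C^s}\le C,\qquad\|\bar\psi-\psi\|_\infty=O_p(n^{-1/2}).$$
The conditional mean of $L_j(\hat\sigma)$ is $\int\chi_0\bar\psi\,v_{\hat\sigma}$, and its conditional variance is at most $K\|v_{\hat\sigma}\|_{L^2(\Omega)}^2/m$. Since $\int\chi_0\bar\psi\,d\hat\sigma=\int\bar\psi\,d\hat\sigma$, inequality (12) yields
$$L_j(\hat\sigma)-\int\psi\,d\hat\sigma=O_p(1)\,\{\omega_n(\hat\sigma)+n^{-1/2}\}.\tag{13}$$

*Step 3: estimating the measure.* Suppose $\hat\beta_{j-1}$ is computed from the blocks before $j$ and has norm at most $K$. Let $\hat\mu_j$ put vector mass $Y_i\hat w(Y_i)Z_i/m$ at the point $(\hat\beta_{j-1}-\hat a_{Y_i})^\top Z_i$, for each $i$ in block $j$. In the symmetric model, take its even part. This measure is supported in $[-B,B]$, and
$$\|\hat\mu_j-\mu_{\hat\beta_{j-1}}\|_*=O_p(n^{-1/2}).\tag{14}$$

It suffices to check (14) before taking even parts. Replacing $(\hat a,\hat w)$ by $(a,w)$ costs $O_p(n^{-1/2})$. Given the earlier blocks, the remaining difference $\Delta$ is a centered empirical measure with bounded weights. Hence $E|\Delta((-\infty,u])|\le Cm^{-1/2}$ for every $u$. Now (14) follows from
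$$\int g\,d\Delta=g(B)\Delta(\mathbb R)-\int_{-B}^Bg'(u)\,\Delta((-\infty,u])\,du.$$
In particular,
$$\int\psi\,d\hat\mu_j=\nabla R(\hat\beta_{j-1})+O_p(n^{-1/2}).\tag{15}$$

*Step 4: two Newton steps.* Apply $L_1$ to each coordinate of $\hat\mu_1$, and let $\hat\beta_1$ be the projection of $\hat\beta_0-\hat H^{-1}L_1(\hat\mu_1)$ onto the ball of radius $K$. By (7), (11), (13) and (15),
$$|\hat\beta_1-\beta^\star|=O_p(n^{-5/12}+h^s)=O_p(n^{-2/5}).$$
Finally, set
$$\hat\sigma=\tilde z^\top\hat H^{-1}\hat\mu_2,\qquad\hat\theta=\tilde z^\top\hat\beta_1-L_2(\hat\sigma),\qquad\hat r=n^{-1/2}+\omega_n(\hat\sigma).$$
By (8) and (14),
$$\hat r-r_n(P)=O_p(h^sn^{-1/6}+h^{s-1}n^{-2/5})=o_p(n^{-1/2}),$$
so $\hat r/r_n(P)\to1$ in probability. By (13) and (15),
$$\hat\theta-\theta(P)=\tilde z^\top\{\hat\beta_1-\beta^\star-\hat H^{-1}\nabla R(\hat\beta_1)\}+O_p(1)\,\hat r.$$
The first term is $O_p(n^{-17/30})$ by (11). Since $\hat r\ge n^{-1/2}$, the ratio $|\hat\theta-\theta(P)|/\hat r$ is $O_p(1)$ uniformly over the model. ∎

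### A.4 Proof of Proposition 1

(a) If $\sigma$ has a density $f\in L^2$, then $n^{1/2}\omega_n(\sigma)\le\|f\|_2$ by Cauchy–Schwarz. Conversely, let $g$ be smooth and compactly supported, with $\|g\|_2\le1$. Then $n^{-1/2}g\in\mathcal G_n$ eventually, so
$$\Big|\int g\,d\sigma\Big|\le\liminf_{n\to\infty} n^{1/2}\omega_n(\sigma).$$
If the right side is finite, the Riesz theorem gives $\sigma$ a square-integrable density.

(b) Suppose $\sigma$ has an atom at $u$. Let $\kappa$ be smooth and compactly supported, with $\kappa(0)=1$. For small $c$, the function $g=ch^s\kappa\{(\cdot-u)/h\}$ belongs to $\mathcal G_n$, and $h^{-s}\int g\,d\sigma\to c\,\sigma(\{u\})\ne0$.

Suppose instead that $\sigma$ has no atoms. Fix $\epsilon\in(0,1)$ and $g\in\mathcal G_n$. By (7), each point where $|g|>\epsilon h^s$ is the center of an interval of length $c\epsilon h$ on which $|g|\ge\epsilon h^s/2$. Since $\|g\|_2^2\le h^{2s+1}$, an $h$-separated set of such points has at most $C\epsilon^{-3}$ elements. A maximal such set covers all of these points within distance $h$. Therefore
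$$h^{-s}\omega_n(\sigma)\le\epsilon|\sigma|(\mathbb R)+C\epsilon^{-3}\sup_u|\sigma|([u-h,u+h]).$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### A.5 Proof of Proposition 2

Write $\nu=\nu_P$. For every profile, $|\sigma_P|\le C\nu$.

For a reverse comparison, take $\tilde z=He_1/H_{11}$. By (1) and R4, this is a positively weighted average of $Z$, so it is a profile. Its sensitivity measure is $\sigma_P(A)=E[W1\{U\in A\}]/H_{11}$. Since $\psi'(0)=0$, condition R4 implies $YU\le-K^{-2}$. There is thus a smooth $\zeta$ with $\|\zeta\|_{C^s}\le C$ and $\zeta(U)W=1$ almost surely. For this profile,
$$d\nu=H_{11}\,\zeta\,d\sigma_P,\qquad\text{and hence}\qquad\omega_n(\nu)\le C\omega_n(\sigma_P).$$
These comparisons prove the claim about densities. Testing against $cn^{-1/2}\chi_0$, with $\chi_0$ as in Appendix A.3, also gives $\omega_n(\nu)\ge cn^{-1/2}$. It therefore suffices to show that
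$$\omega_n(\nu)\asymp\sup_{g\in\mathcal G_n}\int|g|\,d\nu\asymp\rho_n(\nu).\tag{16}$$

*Step 1: an adaptive partition.* We use a dyadic stopping rule in the spirit of Birman and Solomyak (1967). For $\lambda\ge1$, call a half-open dyadic interval $I$ *heavy* if $|I|\le1$ and $\nu(I)\ge\lambda|I|^{s+1}$. Let $\mathcal H_\lambda$ be the family of maximal heavy intervals, which are disjoint.

The non-heavy intervals of length $\ell$ have total mass at most $C\lambda\ell^s$. Letting $\ell\to0$ shows that $\mathcal H_\lambda$ covers $\nu$-almost every point. By maximality, or by $\lambda\ge1$ when $|I|=1$,
$$\lambda|I|^{s+1}\le\nu(I)\le2^{s+1}\lambda|I|^{s+1}\qquad(I\in\mathcal H_\lambda).\tag{17}$$

Put $V(\lambda)=\sum_{I\in\mathcal H_\lambda}|I|^{2s+1}$. By (17), $V(\lambda)\le1/\lambda$. For each dyadic $\ell\le1$, some dyadic interval of length $\ell$ has mass at least $\ell/(2B+2)$, so $V(1)\ge c$.

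If $I\in\mathcal H_\lambda$, the half of $I$ with larger mass is heavy at level $2^s\lambda$. That half lies in a member of $\mathcal H_{2^s\lambda}$, which lies in $I$ by the maximality of $I$. Hence
$$V(2^s\lambda)\ge2^{-(2s+1)}V(\lambda).$$
For large $n$, the first $\lambda\in\{1,2^s,2^{2s},\dots\}$ with $V(\lambda)\le1/n$ therefore has $V(\lambda)\ge c/n$. Fix this $\lambda$ and write $V=V(\lambda)$. We show that all three quantities in (16) are of order $\lambda/n$.

*Step 2: lower bounds.* Finite subfamilies of $\mathcal H_\lambda$ are admissible in (3), so (17) gives $\rho_n(\nu)\ge\lambda V$.

For $\omega_n(\nu)$, go through $\mathcal H_\lambda$ in order of decreasing length. Keep $I$ if its concentric triple $3I$ misses the triples of all intervals already kept. Every member of $\mathcal H_\lambda$ lies in $7I$ for some kept $I$ of at least its own length. The kept intervals therefore carry at least $V/7$ of the sum defining $V$. Choose finitely many that carry at least $V/8$.

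Let $\kappa_I$ be a rescaled copy of a fixed nonnegative smooth bump, equal to one on $I$ and supported in $3I$. The supports are disjoint, so the sum $g=c\sum|I|^s\kappa_I$ over the chosen intervals belongs to $\mathcal G_n$ for small $c$. By (17), $\omega_n(\nu)\ge\int g\,d\nu\ge c\lambda V/8$.

*Step 3: upper bounds.* For $g\in\mathcal G_n$, inequalities (6) and (17) and Cauchy–Schwarz give
$$\int|g|\,d\nu\le C\lambda\sum_{I\in\mathcal H_\lambda}\big(|I|^{2s+1}+|I|^{s+1/2}\|g\|_{L^2(I)}\big)\le C\lambda\big(V+\sqrt{V/n}\big)\le\frac{C\lambda}{n}.$$

Finally, let $\{J\}$ be a family admissible in (3), and write
$$\sum_J|J|^s\nu(J)=\sum_J\sum_{I\in\mathcal H_\lambda}|J|^s\nu(J\cap I).$$
The pairs with $|J|\le|I|$ contribute at most $\sum_I|I|^s\nu(I)\le C\lambda V$.

For the other pairs, fix $J$ and let $\ell\le1$ be the dyadic length with $|J|\le\ell<2|J|$. At most two dyadic intervals of length $\ell$ meet $J$. Any $I\in\mathcal H_\lambda$ that is shorter than $J$ and meets it is strictly contained in one of these, which is then not heavy. These pairs therefore contribute at most
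$$\sum_J|J|^s\cdot2\lambda(2|J|)^{s+1}\le\frac{C\lambda}{n}.$$
Thus $\rho_n(\nu)\le C\lambda/n$, which completes the proof of (16). ∎
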